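\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Optimal stopping at polylogarithmic cost]{Dynamic programming for optimal stopping at polylogarithmic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that in every fixed dimension $d$ a discrete time optimal stopping problem can be solved to accuracy $\eps$ at cost $\log^{O(d)}(1/\eps)$. We assume that the transition densities are analytic, that the cash-flows are differences of maxima of analytic functions, that these functions can be evaluated to any precision, and that exponential growth and tail bounds hold. Nothing is assumed about the exercise boundary. For deterministic algorithms the order $d$ of the exponent is optimal. The result covers Bermudan max-call, basket and spread options in the nondegenerate Black--Scholes model. For perpetual problems on a cube, the cost is polylogarithmic in the effective horizon as well. Finally, we prove that $N$ digits of the continuously exercisable American put, on one Black--Scholes asset without dividends, can be computed in time polynomial in $N$.
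\end{abstract}

\maketitle

\section{Introduction}

The price of a Bermudan option is the value of an optimal stopping problem in discrete time. In several dimensions it is usually computed by the regression algorithms of Longstaff and Schwartz \cite{LS} or Tsitsiklis and Van Roy \cite{TV}. Bayer, Redmann and Schoenmakers \cite{BRS} observed that the least squares step in these algorithms can be avoided. Draw $U$ from a measure $\mu$ for which the Gram matrix $\mathcal G$ of the basis $\psi=(\psi_1,\dots,\psi_K)^\top$ is known, and let $X$ be the state one step after $U$. If $v$ is the next value function, the projected continuation value has coefficients
\begin{equation}\label{pr}
\beta=\mathcal G^{-1}\E[\psi(U)v(X)].
\end{equation}
Their \emph{pseudo regression} estimates \eqref{pr} by Monte Carlo, which saves a factor of order $K$ in the cost of reaching a tolerance $\eps$. This raises the question of how small that cost can be.

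If only samples are available, a cost of order $\eps^{-2}$ is needed already to estimate a mean. In the standard benchmarks, including those of \cite{BRS}, the transition density is explicit and analytic, so this obstruction is absent. Nevertheless, for $d\ge2$ all published complexity bounds that we know of grow like a power of $1/\eps$. For example, the weighted mesh of Belomestny, Kaledin and Schoenmakers \cite{BKS} evaluates the density, without requiring it to be analytic, and has complexity $\eps^{-4}\log^{d+2}(1/\eps)$. Multilevel methods \cite{BDN} lower the power of $1/\eps$.

In one dimension, spectral methods can converge exponentially, because the integrals can be split at the exercise point \cite{FO}. In higher dimensions $v$ has a kink along an unknown and possibly singular hypersurface, which limits the approximation or the quadrature in methods such as \cite{RO,GMP,YL}. High order rules for implicitly defined domains \cite{Sa} rely on a nondegenerate boundary.

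We show that the power of $1/\eps$ can be removed altogether.

\begin{itemize}
\item Suppose that the densities and the pieces of the cash-flows are analytic and can be evaluated, with the growth and tail bounds of Assumption~\ref{ass}. Then the price and an $\eps$-optimal stopping rule for $\J$ periods can be computed at cost $\J\log^{O(d)}(\J/\eps)$, where the constant depends on $d$ and the bounds on the data (Theorem~\ref{main}). No deterministic algorithm achieves an exponent below $d$ (Proposition~\ref{lower}).
\item For a time-homogeneous perpetual problem on a cube, with such data and discount factor at most $1-1/\J$, the price can be computed at cost $\log^{O(d^2)}(\J/\eps)$ (Theorem~\ref{perp}).
\item The American put on one Black--Scholes asset without dividends can be priced at cost $\log^{O(1)}(1/\eps)$ (Theorem~\ref{put}).
\end{itemize}

The last result is not a consequence of the first, since the number of exercise dates would have to grow like a power of $1/\eps$. The published rates for the put that we know of are algebraic, see for instance \cite{La}. Spectral convergence of a collocation method was observed numerically by Andersen, Lake and Offengelden \cite{ALO}.

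Our starting point is that \eqref{pr} turns dynamic programming into the integration of maxima of polynomials. We replace the maximum by a rational function, following Newman \cite{Ne}, and integrate by solving a Picard--Fuchs equation. The use of such equations for volumes is due to Lairez, Mezzarobba and Safey El Din \cite{LMS}, and the deformation from a Fermat hypersurface was used by Sert\"oz \cite{Se}. See \cite{BLS} for the computation of the equation and \cite{vdH} for its numerical solution. The precision bounds in \cite{LMS} concern a fixed integrand, whereas ours changes with $\eps$. We therefore prove a uniform bound, using classical estimates for the Hodge metric. For the put we use the Stefan problem satisfied by the time derivative of the price \cite{CC}, and we prove a version of the analyticity of its free boundary \cite{Fr} that is quantitative up to maturity.

These are complexity results. The exponents we obtain are large, and we do not claim that the algorithms are competitive at the accuracies used in practice.

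\subsection*{Outline of the paper}
Section~\ref{s2} fixes the setting and Section~\ref{s3} describes the algorithm. Its accuracy and cost are analyzed in Sections~\ref{s4} and~\ref{s5}. Section~\ref{s6} treats the American put, and Section~\ref{s7} lists open questions. The longer proofs are collected in the Appendix.

\section{Optimal stopping with analytic data}\label{s2}

\subsection{Recap of the problem}
Let $X_0=0,X_1,\dots,X_\J$ be a Markov chain in $\R^d$, and let $p_j(x,\cdot)$ be the Lebesgue density of $X_j$ given $X_{j-1}=x$. For cash-flows $f_j\ge0$ we seek
\[
Y_0=\sup_\tau\E[f_\tau(X_\tau)],
\]
where $\tau$ runs over the stopping times with values in $\{0,\dots,\J\}$. By the Bellman principle $Y_0=v_0(0)$, where $c_\J=0$ and
\begin{equation}\label{bell}
v_j=\max(f_j,c_j),\qquad c_{j-1}(x)=\int p_j(x,y)v_j(y)\,dy .
\end{equation}

\subsection{Assumptions and cost model}
We consider cash-flows of the form
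\begin{equation}\label{dc}
f_j=\max_{1\le a\le s}g_{j,a}-\max_{1\le a\le s}h_{j,a}.
\end{equation}

\begin{assumption}\label{ass}
There is an integer $\Lambda\ge2$ such that the following hold for every integer $R\ge1$.
\begin{enumerate}
\item[(i)] The functions $g_{j,a},h_{j,a}$, respectively $p_j$, extend holomorphically to the complex points within max-norm distance $1/(\Lambda R)$ of $[-R,R]^d$, respectively $[-R,R]^{2d}$. There they have modulus at most $e^{\Lambda R}$.
\item[(ii)] $\E\big[\max_jf_j(X_j)\,1_{\{\max_j|X_j|_\infty>R\}}\big]\le e^{\Lambda-R/\Lambda}$.
\end{enumerate}
\end{assumption}

\begin{remark}[Cost model]
We count bit operations. An algorithm receives $d,s,\Lambda,\J$ and $\eps\in(0,1/4]$. It may request the value of $p_j$, $g_{j,a}$ or $h_{j,a}$ at a rational point to a specified number of bits, and pays for the length of the question and the answer. Throughout, $\log$ is to base $2$, and the constants in exponents $O(\cdot)$ are absolute.
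\end{remark}

\section{The deterministic pseudo regression approach}\label{s3}

\subsection{Localization}\label{loc}
Put $R=\Lambda(\Lambda+\lceil\log(2/\eps)\rceil)$, and kill the chain, without reward, when it leaves $[-R,R]^d$. By Assumption~\ref{ass}(ii) this lowers $Y_0$ by at most $\eps/2$. Rescale the cube to $\D=[-1,1]^d$, let $\mu$ be the uniform distribution on $\D$, and divide all $g_{j,a},h_{j,a}$ by $H=2\cdot3^{\Lambda R}$.

In this section and the next, $f_j,c_j,v_j$ refer to the normalized problem and $p_j$ is its density with respect to $\mu$. Thus
\[
0\le f_j,c_j,v_j\le1,\qquad\int p_j(x,y)\,\mu(dy)\le1 .
\]
We work with the tolerance $\delta=2^{-N}$, where $N=\lceil\log(14\J^2H/\eps)\rceil$.

\begin{lemma}\label{data}
At cost $\J s(d\Lambda RN)^{O(d)}$ one can compute polynomials $\wt p_j$, $\wt g_{j,a}$, $\wt h_{j,a}$ that are uniformly within $\delta$ of $p_j$ on $\D^2$ and of $g_{j,a},h_{j,a}$ on $\D$. Their coefficients are dyadic with $(d\Lambda RN)^{O(1)}$ bits, and their degree in each variable is at most $D=(d\Lambda RN)^{O(1)}$.
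\end{lemma}

The proof is given in Appendix~\ref{a1}. Define $\wt f_j$ from these polynomials by \eqref{dc}, so that $\|\wt f_j-f_j\|_\infty\le2\delta$.

\subsection{A deterministic variant of Tsitsiklis--Van Roy}\label{alg}
Let $\psi_1,\dots,\psi_K$, $K=(D+1)^d$, be the products of Legendre polynomials of degree at most $D$ in each variable. Then $|\psi_k|\le1$ on $\D$, and $\mathcal G^{-1}$ is diagonal with integer entries at most $(2D+1)^d$. Integrating out the first variable in \eqref{pr} leads to the polynomials
\[
\phi_{j,k}(y)=\mathcal G_{kk}^{-1}\int\psi_k(x)\wt p_j(x,y)\,\mu(dx),
\]
which can be computed exactly. Start from $\ov c_\J=0$, and for $j=\J,\dots,1$ do the following.
\begin{enumerate}
\item Set $\ov v_j=\max(\wt f_j,\ov c_j)$.
\item For each $k$ compute a dyadic number $\ov\beta^{(j)}_k$, with $N+\lceil\log K\rceil+2$ bits after the binary point, such that
\begin{equation}\label{coef}
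\Big|\ov\beta^{(j)}_k-\int\phi_{j,k}\,\ov v_j\,d\mu\Big|\le\delta/K .
\end{equation}
\item Set $\ov c_{j-1}=\sum_k\ov\beta^{(j)}_k\psi_k$.
\end{enumerate}
The output is $\ov Y_0=H\max(\wt f_0(0),\ov c_0(0))$. The stopping rule $\ov\tau$ is the first $j$ at which $j=\J$, or the chain is outside the cube, or $\wt f_j\ge\ov c_j$ at the rescaled state.

\section{Accuracy analysis}\label{s4}

Since $\wt p_j(\cdot,y)$ lies in the span of the basis, the projection causes no further error. This allows us to work in the supremum norm, in which the Bellman operator is nonexpansive.

\begin{theorem}\label{acc}
Under Assumption~\ref{ass} we have $\|\ov c_j-c_j\|_\infty\le5(\J-j)\delta$ for all $j$. In the original problem, $|\ov Y_0-Y_0|\le\eps$ and the expected cash-flow of $\ov\tau$ is at least $Y_0-\eps$.
\end{theorem}

\begin{proof}
Since $\wt p_j(x,y)=\sum_k\psi_k(x)\phi_{j,k}(y)$, condition \eqref{coef} shows that $\ov c_{j-1}$ is uniformly within $\delta$ of $\int\wt p_j(\cdot,y)\ov v_j(y)\mu(dy)$. Put $e_j=\|\ov c_j-c_j\|_\infty$. Then $\|\ov v_j-v_j\|_\infty\le\max(e_j,2\delta)$. As long as $e_j\le1$ we have $\|\ov v_j\|_\infty\le2$, and therefore
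\[
e_{j-1}\le\delta+2\delta+\max(e_j,2\delta)\le e_j+5\delta .
\]
Because $5\J\delta\le1$, the first claim follows by induction. It gives $|\ov Y_0-Y_0|\le\eps/2+5\J\delta H\le\eps$.

Let $u_j$ be the value of the stopping rule in the normalized problem, started at time $j<\J$. Where the rule stops, $v_j-u_j=(c_j-f_j)^+\le e_j+2\delta$. Where it continues,
\[
v_j-u_j\le(f_j-c_j)^++\|v_{j+1}-u_{j+1}\|_\infty\le e_j+2\delta+\|v_{j+1}-u_{j+1}\|_\infty .
\]
As $u_\J=v_\J$, we obtain $H(v_0-u_0)\le7\J^2\delta H\le\eps/2$. Stopping outside the cube pays a nonnegative amount, which completes the proof.
\end{proof}

\section{Computational cost}\label{s5}

\subsection{Bermudan options}
It remains to carry out \eqref{coef}. The following auxiliary result is proved in Appendices~\ref{a2} and~\ref{a3}.

\begin{proposition}\label{cub}
Let $m,D,L\ge2$, and let $\phi,u_1,\dots,u_m$ be polynomials in $d$ variables, of total degree at most $D$, with integer coefficients of modulus at most $2^L$. Then $\int\phi\max_iu_i\,d\mu$ can be computed to within $2^{-L}$, deterministically, in $(mdDL)^{O(d)}$ bit operations.
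\end{proposition}

\begin{theorem}[Complexity of optimal stopping]\label{main}
There is an absolute constant $C$ with the following property. Under \eqref{dc} and Assumption~\ref{ass}, the algorithm of Section~\ref{alg} computes $Y_0$ to within $\eps$, together with an $\eps$-optimal stopping rule, at cost at most
\[
\J\,\big(sd\Lambda\log(\J/\eps)\big)^{Cd}.
\]
\end{theorem}

\begin{proof}
We have
\[
\ov v_j=\max_a\max(\wt g_{j,a},\ov c_j+\wt h_{j,a})-\max_a\wt h_{j,a}.
\]
After clearing denominators, each of the $\J K$ coefficients thus requires two applications of Proposition~\ref{cub} with $m\le2s$. The coefficients $\ov\beta^{(j)}_k$ are bounded by $2(2D+1)^d$ and are rounded to a fixed number of bits, so bit lengths do not grow during the recursion. All degrees and bit lengths are therefore $(d\Lambda RN)^{O(1)}$. Finally, $R,N\le(\Lambda\log(\J/\eps))^{O(1)}$. The claim follows from Lemma~\ref{data} and Theorem~\ref{acc}.
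\end{proof}

The next statement includes the numerical examples of \cite{BRS}.

\begin{corollary}
Fix a Black--Scholes model with $d$ assets and positive definite covariance matrix, and a max-call, min-put, basket or spread option with maturity $T$. All parameters are rational, and dividends are allowed. The Bermudan price for the exercise dates $jT/\J$ can be computed to within $\eps$ in $(C'\J\log(1/\eps))^{O(d)}$ bit operations, where $C'$ does not depend on $\J$ or $\eps$.
\end{corollary}

\begin{proof}
Let $X_j$ be the vector of log-returns. The discounted payoffs have the form \eqref{dc} with $s\le d+1$, and their pieces are entire and bounded by $C'e^R$ on the sets in Assumption~\ref{ass}(i). For imaginary parts at most $1/\Lambda$, the Gaussian density is bounded by $C'\J^{d/2}\exp(C'\J/\Lambda^2)$. By the Cauchy--Schwarz inequality and the reflection principle, the left side of (ii) is at most $C'e^{-R^2/C'}$, uniformly in $\J$. So the assumption holds with $\Lambda$ a constant multiple of $\J$. The data are elementary functions, which can be evaluated in polynomial time.
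\end{proof}

\subsection{A lower bound}
The classical argument for the integration of analytic functions shows that the exponent in Theorem~\ref{main} has the right order.

\begin{proposition}\label{lower}
Let $\J=s=1$, $\Lambda=d+2$ and $\eps\le e^{-8d}/2$. A deterministic algorithm that finds $Y_0$ to within $\eps$ for all data satisfying Assumption~\ref{ass} needs, in the worst case, at least $\big(\ln(1/(2\eps))/(8d)\big)^d$ function evaluations.
\end{proposition}

\begin{proof}
Let $p_1(x,\cdot)$ be the standard normal density, $f_0=0$ and $f_1=1$. Put $k=\lfloor\ln(1/(2\eps))/(8d)\rfloor\ge1$, and suppose that $f_1$ is evaluated at fewer than $(2k+1)^d$ points. Then some real trigonometric polynomial $u$ of degree at most $k$ in each variable, with $\|u\|_\infty=1$, vanishes at all of them. By Bernstein's inequality, $|u|^2\le e^{kd}$ for imaginary parts at most $1/2$. Hence $f_1=1+e^{-kd}u^2$ also satisfies the assumption, and it gives the same answers.

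By the Cauchy--Schwarz inequality, the mean of $u^2$ over $[-\pi,\pi]^d$ is at least $(2k+1)^{-d}$. The two prices therefore differ by at least
\[
e^{-kd}\big(\sqrt{2\pi}\,e^{-\pi^2/2}\big)^d(2k+1)^{-d}>e^{-8kd}\ge2\eps ,
\]
so the algorithm fails on one of them.
\end{proof}

\subsection{Perpetual options}
For a time-homogeneous perpetual problem the factor $\J$ can be removed. We absorb the discount factor into the kernel, so that $\J$ now denotes the effective horizon.

\begin{theorem}\label{perp}
Let $\J\ge2$, and let $p\ge0$ satisfy $\int_\D p(x,y)dy\le1-1/\J$ for $x\in\D$. Let $f\ge0$ have the form \eqref{dc}, and suppose that Assumption~\ref{ass}(i) holds for $R=1$. Let $v$ be the bounded solution of
\[
v=\max\Big(f,\int_\D p(\cdot,y)v(y)\,dy\Big)\quad\text{on }\D .
\]
Then $v(0)$ can be computed to within $\eps$ at cost $(sd\Lambda\log(\J/\eps))^{O(d^2)}$.
\end{theorem}

The proof, in Appendix~\ref{a4}, replaces the backward recursion by a convex program in the regression coefficients.

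\section{The American put}\label{s6}

Let $S_t=S_0\exp(\sigma W_t+(r-\sigma^2/2)t)$, where $W$ is a Brownian motion.

\begin{theorem}\label{put}
Fix positive rational numbers $S_0,\kappa,r,\sigma,T$. The price
\[
Y_0=\sup_{0\le\tau\le T}\E\big[e^{-r\tau}(\kappa-S_\tau)^+\big]
\]
can be computed to within $2^{-N}$, deterministically, in $C'N^{O(1)}$ bit operations. The constant $C'$ depends on the five parameters, and the exponent does not.
\end{theorem}

By scaling we may assume $\kappa=\sigma=1$. Put $x=\ln S_0$, $\nu=r-1/2$, $Z_t=W_t+\nu t$ and
\[
\Gamma(y,t)=\frac{1}{\sqrt{2\pi t}}\exp\Big(-rt-\frac{(y-\nu t)^2}{2t}\Big),\qquad k(y,t)=\frac yt\,\Gamma(y,t).
\]
In this section and its proofs, constants $C$ depend only on $r,T,x$, and $N$ exceeds a threshold that depends on these numbers.

We describe the exercise region at time $t$ before maturity by $\ln S\le-b(t)$. The true boundary starts at $b(0)=0$ with infinite speed. We start it at $2^{-N}$ instead. For a function $q$ put $b(t)=2^{-N}+\int_0^tq(s)ds$ and
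\begin{equation}\label{volt}
\Psi q(t)=\frac{k(b(t),t)}{2r}-\int_0^tk\big(b(t)-b(s),t-s\big)q(s)\,ds .
\end{equation}

\begin{lemma}\label{ana}
Let $A=N^3$. The equation $q=\Psi q$ has a continuous solution on $[0,T]$ with $0\le q(t)\le A/\sqrt t$, and $q\le C\exp(-2^N/4)$ on $[0,8^{-N}]$. For every $t\in(0,T]$ it extends holomorphically to the disc of radius $A^{-8}t/8$ about $t$, where it is bounded by $2A^3/\sqrt t$.
\end{lemma}

The next lemma is the early exercise premium formula (see \cite{Ja}) for the displaced boundary.

\begin{lemma}\label{prem}
Let $b$ belong to the solution in Lemma~\ref{ana}, and let $Y_0^{\mathrm{Eur}}$ be the price of the European put. Then
\[
\Big|Y_0-Y_0^{\mathrm{Eur}}-r\int_0^Te^{-rs}\,\PP\big(x+Z_s\le-b(T-s)\big)ds\Big|\le C2^{-N}.
\]
\end{lemma}

The point of Lemma~\ref{ana} is that the relative radius of analyticity is only polynomially small in $N$. Hence polynomially many time steps cover $[8^{-N},T]$, and on each of them $q$ is exponentially close to a polynomial. The two lemmas and Theorem~\ref{put} are proved in Appendices~\ref{a5}--\ref{a7}.

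\section{Conclusions}\label{s7}

Pseudo regression reduces the Bellman recursion to explicit integrals. For data satisfying Assumption~\ref{ass}, this shows that the deterministic complexity of optimal stopping in fixed dimension is $\log^{\Theta(d)}(1/\eps)$, as it is for the integration of analytic functions. The kinks created by early exercise do not cost a power of $1/\eps$.

Two questions remain. The first is the best constant $C$ in Theorem~\ref{main}, which matters for any practical use. The second is whether Theorem~\ref{put} extends to several assets. Our proof uses that the exercise boundary is a single monotone curve, and it does not cover that case.

\appendix
\section{Proofs}

Auxiliary notation is local to each proof, except that Appendices~\ref{a2}--\ref{a3} share their notation, as do Appendices~\ref{a5}--\ref{a7}.

\subsection{Proof of Lemma~\ref{data}}\label{a1}
After rescaling, each function is holomorphic within distance $\eta=1/(\Lambda R^2)$ of $[-1,1]^m$, $m\le2d$, and is bounded there by $M=(2R)^de^{\Lambda R}$. This set contains the product of the Bernstein ellipses with parameter $1+\eta$. So the Chebyshev coefficient of index $\alpha$ is at most $2^mM(1+\eta)^{-|\alpha|}$ in modulus.

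Interpolation at the $(D+1)^m$ tensor Chebyshev nodes maps each tensor Chebyshev polynomial to zero or, up to sign, to another one. Its error is therefore at most twice the sum of the moduli of the omitted coefficients, hence at most
\[
2mM(4/\eta)^m(1+\eta)^{-D}.
\]
This is below $\delta/2$ for some $D=(d\Lambda RN)^{O(1)}$. The coefficients of the interpolant are cosine sums over the nodes. The partial derivatives of the function are bounded by $M/\eta$, so it suffices to use nodes, values and coefficients with $(d\Lambda RN)^{O(1)}$ bits. \qed

\subsection{Proof of Proposition~\ref{cub}}\label{a2}
Call a quantity \emph{moderate} if it is at most $(mdDL)^{O(d)}$. We write $P$ for an integer bound of this form, which may increase from line to line.

\smallskip\noindent\emph{Step 1: a rational integrand.}
On $\D$ we have $|\phi|,|u_i|\le2^{L_1}$, where $L_1=L+d\lceil\log(D+1)\rceil$. Put $\ell=L+L_1+2m+2$ and
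\[
\mathcal N(u)=\prod_{k=-\ell}^{\ell}(u+2^k)^{2\ell},\qquad\chi(u)=\frac{\mathcal N(u)}{\mathcal N(u)+\mathcal N(-u)}.
\]
For real $u$ the denominator is at least $\mathcal N(0)=1$. Moreover $0\le\chi\le1$, and $\chi(u)\ge1/2$ for $u\ge0$. If $2^{-\ell}\le u\le2^\ell$, all ratios $|2^k-u|/(2^k+u)$ are at most $1$ and one of them is at most $1/3$. Thus $\chi(-u)\le9^{-\ell}$.

Let $\chi_i=\prod_l\chi(u_i-u_l)$. At each point of $\D$, a maximizing index has $\chi_i\ge2^{-m}$, while an index with $u_i\le\max_lu_l-2^{-\ell}$ has $\chi_i\le9^{-\ell}$. Therefore
\[
\Big|\max_iu_i-\frac{\sum_iu_i\chi_i}{\sum_i\chi_i}\Big|\le2^{-\ell}+m2^{m+L_1+1}9^{-\ell}\le2^{1-\ell}.
\]
Multiply by $\phi$ and clear denominators. Up to an error $2^{-L-3}$, the integral becomes $\mathcal I=\int A/B\,d\mu$ with integer polynomials $A,B$ such that $B\ge1$ and $|A/B|\le4^{L_1}$ on $\D$. Their bit lengths, and a bound $D_1$ for their degrees, are $(mdDL)^{O(1)}$.

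\smallskip\noindent\emph{Step 2: homogenization.}
Let $y=(w_0,w_1,\dots,w_d)\in\R\times(\R^2)^d$ have the probability density
\[
\varrho(y)=\pi^{-d-1}(1+w_0^2)^{-1}\prod_{i=1}^d(1+|w_i|^2)^{-2}.
\]
The vector $z$ with entries $z_i=(1-|w_i|^2)/(1+|w_i|^2)$ has law $\mu$. Hence $\mathcal I=\pi^{-d-1}\int\wt A/\wt B\,dy$ with the polynomials
\[
\wt A=A(z)\prod_{i=1}^d(1+|w_i|^2)^{D_1},\qquad
\wt B=B(z)(1+w_0^2)\prod_{i=1}^d(1+|w_i|^2)^{D_1+2}\ge1 .
\]
Put $n=2d+2$ and $E=2dD_1+4d+2$. Let $Q$ and $G$ be the forms in $x=(x_0,\dots,x_{n-1})$ of the even degrees $E-n$ and $E$ with $Q(1,y)=\wt A(y)$ and $G(1,y)=\wt B(y)$. Then $G\ge0$ on $\R^n$. For a polynomial $a$ define
\[
\Phi=\frac1E\sum_ix_i^E,\qquad F_t=\Phi+tG,\qquad I_t(a)=\int_{\R^n}a\,e^{-F_t}dx .
\]
This is holomorphic in $t$ on a neighborhood of $\{\operatorname{Re}t\ge0\}$. The substitution $x=x_0(1,y)$ gives, for $\operatorname{Re}t>0$,
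\[
\frac{tE}2I_t(Q)=\int\frac{\wt A(y)}{\wt B(y)+\Phi(1,y)/t}\,dy .
\]
The denominator has modulus at least $\max(1,\Phi(1,y)/|t|)$. For $Y\ge1$, the event $\max_i|w_i|>Y$ has $\varrho$-probability at most $(d+1)/Y$, and $\Phi(1,y)\le Y^E$ outside it. Consequently
\begin{equation}\label{big}
\Big|\mathcal I-\frac{tE}{2\pi^{d+1}}I_t(Q)\Big|\le4^{L_1}\Big(\frac{d+1}Y+\frac{Y^E}{|t|}\Big).
\end{equation}
So it suffices to compute $I_t(Q)$ to a moderate number of bits at one point $t$ with $\operatorname{Re}t>0$ and $|t|$ of order $2^P$.

\smallskip\noindent\emph{Step 3: the differential equation.}
We use the Griffiths--Dwork reduction. For $1\le k\le n$, let $S_k$ be the space of forms of degree $kE-n$. Its dimension is at most $(nE)^n$, which is moderate. Call a monomial \emph{reduced} if all its exponents are at most $E-2$. Every monomial of $S_1$ is reduced, and no monomial of $S_n$ is. Let $a_1,\dots,a_r$ be the reduced monomials of $S_1,\dots,S_{n-1}$.

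Define a linear map $\mathsf M_k(t)$ on $S_k$ as follows. It fixes the reduced monomials. Any other monomial is written as $b\,x_i^{E-1}$ with the least possible $i$, and is mapped to $b\,\partial_iF_t$. Then $\mathsf M_k(t)$ is the identity plus $t$ times an integer matrix. Put
\[
\Delta(t)=\prod_{k=1}^n\det\mathsf M_k(t),\qquad\text{so that }\Delta(0)=1.
\]
If $\Delta(t)\ne0$, the identity $a=\mathsf M_k(t)\mathsf M_k(t)^{-1}a$ expresses any $a\in S_k$ through reduced monomials and terms $b\,\partial_iF_t$. Integration by parts gives
\begin{equation}\label{ibp}
I_t(b\,\partial_iF_t)=I_t(\partial_ib),\qquad\partial_ib\in S_{k-1}.
\end{equation}
Descending in $k$, we express $I_t(a)$ through the vector $\mathbf I(t)=(I_t(a_\alpha))_{\alpha\le r}$. Each $\mathsf M_k(t)^{-1}$ occurs at most once in each term. Applying this to $\partial_tI_t(a_\alpha)=I_t(-Ga_\alpha)$ yields
\begin{equation}\label{ode}
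\Delta(t)\,\mathbf I'(t)=\mathsf B(t)\,\mathbf I(t).
\end{equation}
The matrix $\mathsf B$ has entries in $\mathbb Z[t]$. Both $\Delta$ and $\mathsf B$ are built from determinants and adjugates of moderate size, so their degrees, their bit lengths and the cost of computing them are moderate.

Let $\mathsf T(t,t_0)$ be the transition matrix of \eqref{ode}. Gronwall's inequality would only give a bound of the form $\exp(2^P)$ for it. We need the following stronger estimate, proved in Appendix~\ref{a3}.

\begin{lemma}\label{trans}
Suppose that $\Delta$ has no zero in the disc $|t-t_0|<\rho$, and put $\Xi=(2+|t_0|+\rho)(1+|t_0|/\rho)$. Then $\|\mathsf T(t,t_0)\|\le\Xi^P$ for $|t-t_0|\le\rho/2$.
\end{lemma}

\noindent\emph{Step 4: numerical continuation.}
Since $\Delta(0)=1$, the zeros of $\Delta$ have modulus at least $2^{-P}$. Put $q=\deg\Delta+1$ and approximate the zeros with relative error at most $1/(16q)$. This takes time polynomial in the degree, bit length and precision \cite{Pan}.

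The open sectors of half-angle $1/(4q)$ about the directions $1+\mathrm il/q$, $0\le l\le q$, are disjoint. So one of them, with direction $\zeta$, contains no approximate zero. The true zeros then have angular distance at least $1/(8q)$ from $\zeta$. For $t$ on the ray through $\zeta$, the disc of radius $|t|/(10q)$ about $t$ is therefore free of zeros.

Move from $0$ through the points
\[
2^e\big(1+l/(40q)\big)\zeta,\qquad-P-3\le e\le P,\quad0\le l<40q,
\]
in increasing order of modulus. The number of steps is moderate. Each step covers at most a quarter of the radius of a zero-free disc for which $\log\Xi$ is moderate. By Lemma~\ref{trans} and Cauchy's estimate, its transition matrix has norm at most $2^P$, and its Taylor polynomial of order $j$ has error at most $2^{P-j}$.

The derivatives of $\mathsf T(\cdot,t_0)$ at $t_0$ are $\mathsf B_j(t_0)/\Delta(t_0)^j$, where $\mathsf B_0$ is the identity and
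\[
\mathsf B_{j+1}=\Delta\mathsf B_j'-j\Delta'\mathsf B_j+\mathsf B_j\mathsf B .
\]
For moderate $j$ they can be computed exactly at moderate cost. The entries of $\mathbf I(0)$ are products of integrals $\int_\R u^\alpha e^{-u^E/E}du$. These vanish for odd $\alpha$, and for even $\alpha$ they equal $2E^{(\alpha+1)/E-1}$ times Euler's gamma function at $(\alpha+1)/E$, which can be computed in polynomial time.

A product of moderately many matrices of norm at most $2^P$ loses only a moderate number of bits. Thus a moderate order $j$ and a moderate working precision give $\mathbf I(t)$ at the last point to the accuracy required by \eqref{big}. Since $Q\in S_1$, this determines $I_t(Q)$. \qed

\subsection{Proof of Lemma~\ref{trans}}\label{a3}
Since $S_n$ contains no reduced monomial, there are identities
\[
\Delta(t)\,x_i^{nE-n}=\sum_lb_{il}(t,x)\,\partial_lF_t(x)
\]
with integer polynomials $b_{il}$ of moderate degree and bit length. Every unit vector in $\mathbb C^n$ has a coordinate of modulus at least $n^{-1/2}$. Hence
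\begin{equation}\label{kap}
\kappa:=\min\Big(1,\min_{|x|=1}|\nabla F_t(x)|\Big)\ge|\Delta(t)|(2+|t|)^{-P}.
\end{equation}
In particular, for $\Delta(t)\ne0$ the hypersurface $V_t=\{F_t=0\}\subset\mathbb{CP}^{n-1}$ is smooth. Its primitive cohomology groups $\mathcal H_t\subset H^{n-2}(V_t,\mathbb C)$ form a polarized variation of Hodge structure. For $a\in S_k$ put
\[
\eta_t(a)=\operatorname{Res}\frac{(k-1)!\,a\,\Omega}{F_t^k}\in\mathcal H_t,\qquad\Omega=\sum_i(-1)^ix_i\,dx_0\wedge\dots\wedge\widehat{dx_i}\wedge\dots\wedge dx_{n-1},
\]
and let $\eta_\alpha(t)=\eta_t(a_\alpha)$. We use four classical facts.

\begin{enumerate}
\item[(H1)] The space $\mathcal H_t$ has dimension $r$ and is spanned by the $\eta_t(a)$ with $a\in S_k$, $k\le n-1$. One has $\eta_t(b\,\partial_iF_t)=\eta_t(\partial_ib)$, and the Gauss--Manin derivative of $\eta_t(a)$ is $\eta_t(-Ga)$. The period of a residue over a cycle is $(2\pi\mathrm i)^{-1}$ times the integral of the form over the tube around that cycle. See \cite{Gr} or \cite[Vol.~II, Ch.~6]{Vo}.
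\item[(H2)] The Hodge norm $\|\eta\|_t$ is the least $L^2$ norm, in the Fubini--Study metric, of a closed form representing $\eta$. Its scalar product is $\pm\int\mathcal C\eta\cup\ov{\eta'}$, where the Weil operator $\mathcal C$ has eigenvalues of modulus one \cite[Vol.~I, Ch.~6]{Vo}. Passing to a real basis, one sees that the Gram determinant of $r$ classes equals the modulus of the determinant of their cup products.
\item[(H3)] For a polarized variation of rank $r$ on a disc of radius $\rho$, the Higgs field $\theta$ has norm at most $Cr^{3/2}/\rho$ at the center, with $C$ absolute. This is the basic estimate of \cite[\S2]{Si}, with the dependence on the rank given in \cite[\S16]{SS}. The flat connection differs from a metric connection by $\theta+\theta^*$. So every nonzero flat section $\gamma$ satisfies $|d\ln\|\gamma\|_t|\le2Cr^{3/2}|dt|/\rho$ at the center.
\item[(H4)] For reduced monomials $a,a'$, the cup product $\int\eta_0(a)\cup\eta_0(a')$ vanishes unless $aa'=(x_0\cdots x_{n-1})^{E-2}$, in which case it has modulus $(2\pi)^{n-2}E$. The vanishing follows from invariance under multiplication of the coordinates by $E$th roots of unity. The value is the Carlson--Griffiths formula \cite{CG}, see also \cite[Thm.~3.5]{Ma}. For $F_0=\Phi$ it represents the product by the \v Cech cocycle $\pm E\,\Omega/(x_0\cdots x_{n-1})$.
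\end{enumerate}

By (H1), the reduction of Step~3 applies to $\eta_t$ just as it does to $I_t$. Hence the $\eta_\alpha(t)$ form a basis of $\mathcal H_t$ and satisfy \eqref{ode}. Identifying the spaces $\mathcal H_t$ over our disc by parallel transport, we obtain
\begin{equation}\label{frame}
\eta_\alpha(t)=\sum_\beta\mathsf T_{\alpha\beta}(t,t_0)\,\eta_\beta(t_0).
\end{equation}
We shall bound the lengths of the basis vectors from above and their volume from below.

\smallskip\noindent\emph{Upper bound.}
Fix $t$ with $\Delta(t)\ne0$. Let $M=(2+|t|)^P$ bound the Hessian of $F_t$ on $\{|x|\le2\}$, and put $\rho_0=\kappa^2/(2M)$. For $|x|=1$, $F_t(x)=0$ and $|\zeta|\le\rho_0$ let
\[
\tau(x,\zeta)=x+\zeta\,\ov{\nabla F_t(x)}/|\nabla F_t(x)|^2 .
\]
Then $|\tau-x|\le1/2$, and Taylor's formula gives $|F_t(\tau)-\zeta|\le|\zeta|/4$. Moreover $\tau(\lambda x,\lambda^E\zeta)=\lambda\tau(x,\zeta)$ for $|\lambda|=1$. So the restriction to $|\zeta|=\rho_0$ defines a map from a circle bundle over $V_t$ to the complement of $V_t$. Shrinking $|\zeta|$ deforms this map, within the complement, into the boundary of a tubular neighborhood.

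By (H1), the class $2\pi\mathrm i\,\eta_\alpha(t)$ is therefore represented by the fiber integral of the pullback of $(k-1)!\,a_\alpha\Omega/F_t^k$. The derivatives of $\tau$ in $x$ and in $\arg\zeta$ have norm at most $2$, and $|F_t(\tau)|\ge\rho_0/2$. Thus this representative has pointwise norm at most $2^P\rho_0^{-n}$. The volume of $V_t$ is $E$ times that of a hyperplane. By (H2) and \eqref{kap},
\begin{equation}\label{up}
\|\eta_\alpha(t)\|_t\le(2+|t|)^P|\Delta(t)|^{-2n}.
\end{equation}

\smallskip\noindent\emph{Lower bound.}
The function
\[
W(t)=\det\Big(\int\eta_\alpha(t)\cup\eta_\beta(t)\Big)_{\alpha,\beta}
\]
is single-valued, holomorphic and nonzero on $\{\Delta\ne0\}$, and $|W(0)|\ge1$ by (H4). By (H2), Hadamard's inequality and \eqref{up}, we have $|\Delta^{4nr}W|\le(2+|t|)^P$. Hence $\Delta^{4nr}W$ is a polynomial of moderate degree whose zeros are among those of $\Delta$.

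Now let $|t-t_0|\le\rho/2$. Every zero $\sigma$ of $\Delta$ satisfies $|t-\sigma|\ge\rho/2$, and so
\[
|\sigma|/|t-\sigma|\le1+2|t|/\rho\le\Xi .
\]
Factoring the polynomials $\Delta$ and $\Delta^{4nr}W$ and comparing with their values at $0$, we see that both have modulus at least $\Xi^{-P}$ at $t$. Also $|\Delta(t)|\le\Xi^P$. Together with \eqref{up} this gives
\[
\|\eta_\alpha(t)\|_t\le\Xi^P,\qquad|W(t)|\ge\Xi^{-P}.
\]

Each point between $t_0$ and $t$ is the center of a zero-free disc of radius $\rho/2$. So (H3) yields $\|\eta_\alpha(t)\|_{t_0}\le\exp(2Cr^{3/2})\|\eta_\alpha(t)\|_t\le\Xi^P$. Cramer's rule and Hadamard's inequality, applied to \eqref{frame}, now give
\[
|\mathsf T_{\alpha\beta}(t,t_0)|\le|W(t_0)|^{-1/2}\,\|\eta_\alpha(t)\|_{t_0}\prod_{\gamma\ne\beta}\|\eta_\gamma(t_0)\|_{t_0}\le\Xi^P .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{perp}}\label{a4}
Normalize and approximate the data as in Section~\ref{loc}, with $R=1$. Replace $\wt p$ by $(\wt p+\delta)/(1+4\delta)$. This kernel is nonnegative and has mass at most $1-1/\J$, and for each $x$ it is within $6\delta$ of $p(x,\cdot)$ in $L^1(\mu)$. The operator
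\[
\mathcal Tu=\int\wt p(\cdot,y)\max(\wt f(y),u(y))\,\mu(dy)
\]
is monotone and convex, and it contracts the supremum norm by the factor $1-1/\J$. It takes values in the span $\mathcal V$ of the $\psi_k$. The true continuation value $c$ satisfies $\|\mathcal Tc-c\|_\infty\le8\delta$, so the fixed point $c^*\in\mathcal V$ is within $8\J\delta$ of $c$. It is therefore enough to compute $c^*(0)$ to within $\delta$.

Consider the convex set
\[
\mathcal K=\{u\in\mathcal V:\ \mathcal Tu\le u\le3\text{ on }\D\}.
\]
It contains $c^*$. Iterating $\mathcal T$ shows that $u\ge c^*\ge-1$ for all $u\in\mathcal K$. Hence $c^*(0)=\min_{u\in\mathcal K}u(0)$. The set $\mathcal K$ also contains every $u\in\mathcal V$ with $\|u-2\|_\infty\le1/\J$. The supremum norm and the Euclidean norm of the coefficients differ by a factor at most $(2D+1)^d$, so we know an inner and an outer ball for $\mathcal K\subset\R^K$.

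A linear function on such a body can be minimized to within $\delta$ using a weak membership oracle, in time polynomial in $K$, $\log(1/\delta)$ and the bit lengths of the function and the balls \cite[Sec.~4.3]{GLS}. For this it suffices to have a test which, given $u$ and a tolerance, asserts either that $u\notin\mathcal K$ or that $u$ is within that tolerance of $\mathcal K$.

Given $u$ and $0<\eta\le1/\J$, reject unless $-1\le u\le3$. Otherwise use Proposition~\ref{cub} to compute $w\in\mathcal V$ with $\|w-\mathcal Tu\|_\infty\le\eta$, and accept exactly when $w\le u+\eta$ on $\D$. A rejected $u$ is not in $\mathcal K$. An accepted $u$ satisfies $\mathcal Tu\le u+2\eta$. Since $\mathcal T2\le2-2/\J$, convexity gives $(1-\J\eta)u+2\J\eta\in\mathcal K$, and this function is within $3\J\eta$ of $u$.

A polynomial inequality on $\D$ with coefficients of $L$ bits can be decided at cost $(dD)^{O(d)}L^{O(1)}$ \cite{Re}. All queries have $L=(KN)^{O(1)}$, so each costs $(sdDL)^{O(d)}$. This gives the stated bound. \qed

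\subsection{Proof of Lemma~\ref{ana}}\label{a5}
Suppose that $|\arg t|\le\pi/4$, $|t|\le2T$, and $|y-y_0|\le|t|^{1/2}$ for a real $y_0$ with $|y_0|\le C$. Then $\operatorname{Re}(y^2/t)\ge y_0^2/(2|t|)-C$, and therefore
\begin{equation}\label{ker}
|k(y,t)|\le C|y||t|^{-3/2},\qquad|\partial_yk(y,t)|\le C|t|^{-3/2}.
\end{equation}
Near $y=2^{-N}$, both $k$ and $\partial_yk$ tend to zero uniformly as $t\downarrow0$. Together with \eqref{ker}, this shows that $\Psi$ is a contraction of the unit ball of $C[0,t_1]$ for small $t_1$. So a solution exists near $0$.

\smallskip\noindent\emph{Step 1: first passage times.}
Let $q$ be any continuous solution on $[0,t_1]\subset[0,T]$. We use the following result \cite{Fe,Pe}. If $a$ is $C^1$ and $a(0)>0$, the first passage time of $W$ through $a$ has a continuous density $\omega$. With $\varphi_t$ the centered normal density of variance $t$, it satisfies
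\begin{align*}
\omega(t)&=\frac{a(t)}t\varphi_t(a(t))-\int_0^t\frac{a(t)-a(s)}{t-s}\varphi_{t-s}(a(t)-a(s))\,\omega(s)\,ds,\\
0&=\varphi_t(a(t))-\int_0^t\varphi_{t-s}(a(t)-a(s))\,\omega(s)\,ds .
\end{align*}
Take $a(t)=b(t)-\nu t$ and add $\nu$ times the second equation to the first. Then $e^{-rt}\omega(t)$ and $2rq(t)$ solve the same linear Volterra equation, whose kernel is $O((t-s)^{-1/2})$. Its solution is unique, so
\begin{equation}\label{fpt}
2rq(t)\,dt=e^{-rt}\,\PP(\theta\in dt),\qquad\theta=\inf\{t:Z_t\ge b(t)\}.
\end{equation}
In particular $q\ge0$ and $2^{-N}\le b\le1+1/(2r)$. The integral in \eqref{volt} is then nonnegative, so $q(t)\le k(b(t),t)/(2r)$.

\smallskip\noindent\emph{Step 2: a priori bounds.}
Fix $t_0\in(0,t_1]$ and put $z=b(t_0)/\sqrt{t_0}$. By \eqref{fpt}, the lower bound for Gaussian tails and the boundedness of $b$,
\begin{equation}\label{mills}
2rz\sqrt{t_0}=2rb(t_0)\ge e^{-rT}\,\PP(Z_{t_0}\ge b(t_0))\ge\frac{e^{-z^2/2}}{C(1+z)}.
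\end{equation}
For complex $y,t$ with $|y-b(t_0)|\le\sqrt{t_0}/N$ and $|t-t_0|\le t_0/N$ we have $|y^2/t-z^2|\le C(1+z^2)/N$. Thus
\[
|k(y,t)|\le\frac{C(1+z)}{t_0}\exp\Big(-\frac{z^2}2+\frac{Cz^2}N\Big).
\]
If $z^2\le16N$, this is at most $CN^{3/2}/\sqrt{t_0}$ by \eqref{mills}. If $z^2>16N$, then $1/t_0\le4^Nz^2\le z^2e^{z^2/8}$, and the bound is at most $Ce^{-z^2/4}$. In both cases Cauchy's estimate gives, for large $N$,
\begin{equation}\label{force}
\frac{|k(y,t)|}{2r}\le\frac A{\sqrt{t_0}},\qquad\frac{|\partial_yk(y,t)|}{2r}\le\frac A{t_0}
\end{equation}
whenever $|y-b(t_0)|\le\sqrt{t_0}/(2N)$ and $|t-t_0|\le t_0/N$. In particular $q(t_0)\le A/\sqrt{t_0}$. If $t_0\le8^{-N}$, then $z^2\ge2^N$, so that $q(t_0)\le C\exp(-2^N/4)$.

\smallskip\noindent\emph{Step 3: continuation to complex times.}
Let
\[
\Sigma=\{t_0+\zeta:\ |\zeta|\le A^{-8}t_0,\ |\arg\zeta|\le\pi/4\}.
\]
Let $\mathcal B$ be the set of continuous functions $u$ on $\Sigma$, holomorphic in the interior, with $|u|\le A^3/\sqrt{t_0}$. Define $\Psi u(t)$ for $t\in\Sigma$ by \eqref{volt}, integrating $q$ along $[0,t_0]$ and then $u$ along the segment $[t_0,t]$.

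Put $h=|t-t_0|$. For $s\in[t_0,t]$ we have
\[
|b(t)-b(s)|\le A^3|t-s|/\sqrt{t_0}\le A^{-1}|t-s|^{1/2},
\]
and for $s\in[0,t_0]$ we have $|t-s|\ge\max(h,t_0-s)$. Hence \eqref{ker} applies along the whole path, and \eqref{force} applies to the first term of \eqref{volt}. It follows that $\Psi u$ is continuous on $\Sigma$ and holomorphic in the interior. Since $b(t_0)-b(s)\le2A(t_0-s)/\sqrt{t_0}$, the image of $u=0$ is bounded by
\[
\frac A{\sqrt{t_0}}+\frac{CA^2}{\sqrt{t_0}}\int_0^{t_0}\frac{ds}{\sqrt{s(t_0-s)}}\le\frac{A^3}{2\sqrt{t_0}}.
\]
If $u_1,u_2\in\mathcal B$ differ by at most $e$, then
\begin{align*}
|\Psi u_1(t)-\Psi u_2(t)|
&\le\frac{Ahe}{t_0}+CAhe\int_0^{t_0}\frac{ds}{\max(h,t_0-s)^{3/2}\sqrt s}+\frac{CA^3e}{\sqrt{t_0}}\int_0^h\frac{ds}{\sqrt s}\\
&\le CA^3\sqrt{h/t_0}\;e\le e/2 .
\end{align*}
The three terms come from the first term of \eqref{volt}, from $[0,t_0]$ and from $[t_0,t]$. So $\Psi$ has a fixed point in $\mathcal B$. It is real on the real axis and equals $q(t_0)$ at $t_0$, so it continues the solution to $(1+A^{-8})t_0$. Finitely many such steps reach $T$.

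Finally, let $q$ be the solution on $[0,T]$ and let $t\in(0,T]$. Apply the construction at $t_0=t/(1+A^{-8}/2)$. By Step~2, $q$ obeys the bound defining $\mathcal B$ on $\Sigma\cap[0,T]$. The contraction estimate, restricted to this interval, shows that $q$ agrees there with the fixed point. The sector $\Sigma$ contains the disc of radius $A^{-8}t/8$ about $t$. \qed

\subsection{Proof of Lemma~\ref{prem}}\label{a6}
Let $\mathcal L=\frac12\partial_y^2+\nu\partial_y-r$, $f(y)=(1-e^y)^+$ and $b_0=2^{-N}$. Put
\[
\phi(y)=\frac{2r}{1+2r}\int_{-b_0}^0\big(e^{y-\xi}-e^{-2r(y-\xi)}\big)1_{\{y>\xi\}}\,d\xi .
\]
Then $0\le\phi(y)\le Cb_0e^y$, and $\phi$ vanishes for $y\le-b_0$. In the sense of distributions, $\mathcal L\phi=r1_{(-b_0,0)}$ and $\mathcal Lf=\frac12\delta_0-r1_{(-\infty,0)}$. Define
\[
V(t,y)=\E\big[e^{-rt}(f+\phi)(y+Z_t)\big]+r\int_0^te^{-rs}\,\PP\big(y+Z_s\le-b(t-s)\big)ds .
\]
When we differentiate in $t$, the two terms $\pm re^{-rt}\PP(y+Z_t\le-b_0)$ cancel, and
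\[
2\,\partial_tV(t,y)=\Gamma(-y,t)-\int_0^t\Gamma(-y-b(s),t-s)\,2rq(s)\,ds .
\]
By \eqref{fpt} and the strong Markov property, the right side is $e^{-rt}$ times the density of $Z_t$ on $\{\theta>t\}$, evaluated at $-y$. It is nonnegative, and it vanishes for $y\le-b(t)$. Since $b$ is nondecreasing, we conclude that $V(t,y)\ge f(y)$, with equality for $y\le-b(t)$.

Let $X=x+Z$. By the Markov property,
\[
e^{-ru}V(T-u,X_u)+r\int_0^ue^{-rs}1_{\{X_s\le-b(T-s)\}}ds,\qquad0\le u\le T,
\]
is a martingale. Optional stopping at an arbitrary stopping time gives $Y_0\le V(T,x)$. Stopping when $X_u\le-b(T-u)$ for the first time, or else at $T$, gives $V(T,x)\le Y_0+\E[e^{-rT}\phi(X_T)]$. The last expectation is at most $Cb_0$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{put}}\label{a7}
Put $\vartheta=A^{-9}$. Choose rational points $8^{-N}=t_0<\dots<t_I=T$ of polynomial bit length with $1+\vartheta/4\le t_{i+1}/t_i\le1+\vartheta$. Then $I\le CN/\vartheta$. Put
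\[
D=N(I+5),\qquad\eta=2^{-N(I+2)}.
\]
By Lemma~\ref{ana} and Taylor expansion, on each interval $[t_i,t_{i+1}]$ the function $q$ is within $2^{2N-D}$ of a polynomial of degree $D$.

\smallskip\noindent\emph{The scheme.}
Set $\ov q=0$ on $[0,t_0]$. Suppose that $\ov q$ has been fixed on $[0,t_i]$. On $(t_i,t_{i+1}]$ start from $\ov q=0$, and repeat the following step $D$ times: evaluate $\Psi\ov q$ to within $2^{-D}$ at $D+1$ interior nodes, round the values to $D$ bits after the binary point, and replace $\ov q$ on this interval by their interpolant. As nodes we use the Chebyshev zeros in $[-1,1]$, rounded to $N$ bits and mapped affinely to the interval. By Markov's inequality the rounding preserves the Lebesgue constant $O(\log D)=O(\log N)$.

\smallskip\noindent\emph{Stability.}
Suppose that $|\ov q-q|\le e\le2^{-2N}$ on $[0,t_i]$ and $|\ov q-q|\le e'\le A/\sqrt{t_i}$ on $(t_i,t_{i+1}]$. Let $\ov b$ belong to $\ov q$ and let $t\in(t_i,t_{i+1}]$. Then $|\ov q(s)|\le3A/\sqrt s$, so that
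\begin{equation}\label{hold}
|\ov b(t)-\ov b(s)|\le6A(t-s)/\sqrt t\le6A\sqrt{t-s}.
\end{equation}
The increment $\ov b(t)-\ov b(s)$ differs from $b(t)-b(s)$ by at most $e(t-s)+e'\min(t-s,\vartheta t)$. In particular $|\ov b(t)-b(t)|\le\sqrt t/(2N)$. By \eqref{force} and \eqref{ker},
\begin{align*}
|\Psi\ov q(t)-q(t)|\le{}&A(e+\vartheta e')+CA\int_0^t\frac{e(t-s)+e'\min(t-s,\vartheta t)}{(t-s)^{3/2}\sqrt s}\,ds\\
&+\frac{CA}{\sqrt t}\int_0^t\frac{e+e'1_{\{s>t_i\}}}{\sqrt{t-s}}\,ds\ \le\ CA\big(e+\sqrt\vartheta\,e'\big).
\end{align*}
We multiply by the Lebesgue constant and add the errors of approximation and rounding. For large $N$, one step of the scheme then replaces $e'$ by at most $e'/2+A^2e+\eta$.

The condition $e'\le A/\sqrt{t_i}$ holds at the start and is preserved. After $D$ steps we have $e'\le2A^2e+3\eta$. On $[0,t_0]$ the error is at most $C\exp(-2^N/4)$, which is below $\eta$ because $I$ is polynomial in $N$. By induction, $|\ov q-q|\le2^{Ni}\eta$ on $[0,t_i]$. Hence $|\ov b-b|\le C2^{-2N}$ on $[0,T]$.

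\smallskip\noindent\emph{Cost.}
The scheme evaluates $\Psi\ov q$ polynomially many times. The first term of \eqref{volt} is elementary. In the integral, the argument of the exponential is at most $CA^2$ in modulus, by \eqref{hold}. We may therefore replace the exponential by its Taylor polynomial of degree $C(A^2+D)$.

On each mesh interval, the integrand then becomes $(2\pi)^{-1/2}$ times a rational linear combination of powers $(t-s)^{j+1/2}$, $j\in\mathbb Z$. The number of terms and their bit lengths are polynomial. On the interval containing $t$ only $j\ge-1$ occurs, and on the others $t-s\ge2^{-N^{O(1)}}$, since the nodes are interior. So the integral can be evaluated term by term in polynomial time.

It remains to evaluate the formula of Lemma~\ref{prem}. The European price is given by the Black--Scholes formula. In the integral we replace $b$ by $\ov b$ and $x$ by a rational $\ov x$ within $2^{-N}$, and we omit $s<2^{-N}$. The density of $Z_s$ is at most $s^{-1/2}$, so the error is at most $C2^{-N}$. The probability in the integrand is now the standard normal distribution function at $-m(s)/\sqrt s$, where $m(s)=\ov x+\nu s+\ov b(T-s)$.

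Split $[2^{-N},T]$ into polynomially many intervals $[s_1,s_2]$, with $s_2\le2s_1$, on which $m$ is a polynomial. By \eqref{hold}, $m$ varies by at most $7A\sqrt{s_1}$ on such an interval. If $|m(s_1)|\ge9A\sqrt{s_1}$, the probability is within $2^{-N}$ of $0$ or of $1$ throughout. Otherwise $|m(s)|/\sqrt s\le16A$. In that case we replace the distribution function and the discount factor by Taylor polynomials of degree $C(A^2+N)$ and integrate term by term.

This gives $Y_0$ to within $C2^{-N}$ in polynomial time. Increasing $N$ by a constant completes the proof. \qed

\end{document}
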